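# Adaptive proximal gradient algorithms without descent: stopping times and sharp last-iterate rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal gradient method for convex composite problems when its stepsizes are computed from gradient differences, without line search or function values. The known rates for such methods concern the best objective value, or start from an iteration that cannot be bounded in advance. We show that the best value found so far obeys a *sufficient decrease inequality from the first iteration*. It follows that AdGD, adaPGM and NPG1 reach a residual $\varepsilon$ in $O(1/\varepsilon)$ iterations. When the stepsize of NPG1 may grow by factors $1+\gamma_k$, summable or not, *every* iterate has objective error $O(1/k+\gamma_k^2)$ and residual $O(1/k+\gamma_k)$ for polynomially decaying $\gamma_k$. The dependence on $\gamma_k$ is sharp. For rates up to $1/k$, no deterministic stepsize rule has a better trade-off between last-iterate accuracy and speed of adaptation. In contrast, AdGD, AdPG, adaPGM and AdaPG$^{q,r}$ have no last-iterate rate, even on a single smooth function of one variable. Our bounds for NPG1 extend to gradients that are merely continuous.

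**Keywords** proximal gradient method · adaptive stepsize · last iterate · locally Lipschitz gradient · lower bounds

**Mathematics Subject Classification (2010)** 90C25 · 65K05 · 90C60

## 1 Introduction

### 1.1 Problem description and motivation

Many models in learning and signal processing have the composite form

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x). \tag{P}$$

We impose the following conditions throughout.

**Assumption 1**

*(A1) $g:\mathbb R^n\to(-\infty,+\infty]$ is proper, closed and convex.*

*(A2) $f$ is convex and differentiable on an open convex set containing the closure of $\operatorname{dom}g$.*

*(A3) Problem (P) has a solution $x^*$, with value $F_*$.*

From $x^0\in\operatorname{dom}g$, the proximal gradient (PG) method computes

$$x^{k+1}=\operatorname{Prox}_{t_kg}\big(x^k-t_k\nabla f(x^k)\big),\qquad t_k>0. \tag{1.1}$$

For $k\ge1$ it also provides the subgradient

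$$v^k=\nabla f(x^k)-\nabla f(x^{k-1})-\frac{x^k-x^{k-1}}{t_{k-1}}\in\partial F(x^k). \tag{1.2}$$

We call $\|v^k\|$ the *residual*. It dominates the quantity $\|x^{k+1}-x^k\|/t_k$ used in stopping tests. If $\nabla f$ is $L$-Lipschitz and $t_k=1/L$, the objective error and the residual are both $O(1/k)$ at every iterate [2, Chapter 10].

Adaptive methods replace $L$ by local estimates. Put $d_k=\|x^{k+1}-x^k\|$, $\theta_k=t_k/t_{k-1}$ and

$$L_k=\frac{\|\nabla f(x^k)-\nabla f(x^{k-1})\|}{d_{k-1}},\qquad \ell_k=\frac{\langle\nabla f(x^k)-\nabla f(x^{k-1}),x^k-x^{k-1}\rangle}{d_{k-1}^2},$$

with $L_k=\ell_k=0$ if $d_{k-1}=0$. These methods accept every step, so $F$ may increase. This paper asks which of the classical guarantees survive, and at what price.

**Related works:** AdGD [10], adaPGM [9] and AdPG [11] use, respectively,

$$\theta_k=\min\Big\{\sqrt{1+\theta_{k-1}},\ \frac1{2t_{k-1}L_k}\Big\}, \tag{AdGD}$$

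$$\theta_k=\min\Big\{\sqrt{1+\theta_{k-1}},\ \frac1{2\sqrt{[t_{k-1}^2L_k^2-t_{k-1}\ell_k]^+}}\Big\}, \tag{adaPGM}$$

$$\theta_k=\min\Big\{\sqrt{\tfrac23+\theta_{k-1}},\ \frac1{\sqrt{[2t_{k-1}^2L_k^2-1]^+}}\Big\}. \tag{AdPG}$$

Here $1/0=+\infty$. We initialize with $\theta_0=1$, except that $\theta_0=1/3$ for AdPG. The family AdaPG$^{q,r}$ [8] has the same form. Under a locally Lipschitz gradient these methods converge, and their *best* objective error is $O(1/k)$. Best-iterate rates for Hölder gradients are given in [12]. As far as we know, the residual bounds that follow from these analyses are of order $1/\sqrt k$ in the Lipschitz case.

Hoai and Thai [4], extending NGD [5], proposed NPG1. It lowers the stepsize when a secant test fails and otherwise raises it by a factor of at most $1+\gamma_k$. If $\sum\gamma_k<\infty$, they prove descent after some index $k^*$. They deduce an $O(1/(k-k^*))$ error for the *last* iterate and an eventual $O(1/k)$ bound on the smallest residual. However, summability limits the total growth of the stepsize, and $k^*$ cannot be bounded in terms of the smoothness constant and the initial distance (Remark 5.1).

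The closest bound valid for all $k$ that we know is due to Suh and Ma [14]. For $g=0$, their AdaGD has a last-iterate rate $O(1/k)$, using function values and growth factors $1+O(1/k)$. The recent method TRAP [16] also uses function values. A separate line of work improves on $1/k$ with specially designed long steps [3,15,17]. We do not pursue that aim.

### 1.2 Contributions

1. We prove a sufficient decrease inequality for the best value found so far (Corollary 3.2). It holds from the first iteration and allows geometric growth of the stepsize.

2. We prove $\min_{1\le j\le k}\|v^j\|=O(1/\sum_{j=1}^kt_j)$ for AdGD, adaPGM and NPG1 (Theorem 3.1). These methods therefore stop after $O(1/\varepsilon)$ iterations, as the tuned constant stepsize does.

3. For NPG1 we bound the objective error and the residual at *every* iterate, with no index $k^*$ and no summability (Theorem 4.1). The choice $\gamma_k\asymp k^{-1/2}$ gives the rate $O(1/k)$ while the stepsize may grow like $e^{c\sqrt k}$. A variant keeps this rate and permits geometric growth outside a set of iterations of density zero.

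4. We show that the dependence on $\gamma_k$ is sharp and that the resulting trade-off is optimal among all deterministic stepsize rules (Theorem 5.1 and Corollary 5.1). If $t_0$ is too small by a factor $\kappa$, a rule with a last-iterate rate $O(1/k)$ needs of order $\log^2\kappa$ iterations to recover. NPG1 attains this order.

5. We prove that the last iterates of AdGD, AdPG, adaPGM and AdaPG$^{q,r}$ can converge arbitrarily slowly (Theorem 5.2). Thus their lack of a last-iterate rate, pointed out in [4], cannot be repaired by a better analysis.

### 1.3 Structure of the paper

Section 2 collects known one-step estimates and defines the stepsizes we treat. Section 3 proves the sufficient decrease inequality and two theorems on residuals. Section 4 treats the last iterate, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write

$$F_k=F(x^k),\qquad e_k=t_k\|v^k\|,\qquad R=\|x^0-x^*\|+3\|x^1-x^0\|.$$

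Let $\mathcal B$ be the intersection of the closure of $\operatorname{dom}g$ with the closed ball of radius $3R$ about $x^*$. The estimates in this section come from [4,8,11]. We include their short proofs.

**Lemma 2.1** *For $k\ge1$ and $z\in\operatorname{dom}g$, we have $d_k\le e_k$ and*

$$\|x^{k+1}-z\|^2+2t_k\big(F_k-F(z)\big)\le\|x^k-z\|^2+e_k^2. \tag{2.1}$$

*Proof* Let $\xi=v^k-\nabla f(x^k)\in\partial g(x^k)$. Then $x^k=\operatorname{Prox}_{t_kg}(x^k+t_k\xi)$, and nonexpansiveness gives $d_k\le e_k$. The optimality condition of (1.1) gives

$$2t_k\big(g(x^{k+1})-g(z)\big)\le\|x^k-z\|^2-\|x^{k+1}-z\|^2-d_k^2+2t_k\langle\nabla f(x^k),z-x^{k+1}\rangle.$$

Insert $g(x^{k+1})\ge g(x^k)+\langle\xi,x^{k+1}-x^k\rangle$ and $\langle\nabla f(x^k),z-x^k\rangle\le f(z)-f(x^k)$. The remaining term is $2t_k\langle v^k,x^k-x^{k+1}\rangle-d_k^2\le e_k^2$. ∎

**Definition 2.1** Let $0<\delta\le\frac12$. The stepsizes of a run of (1.1) are *$\delta$-admissible* if $e_1\le2d_0$ and there are weights $0\le w_k\le3t_k$, $k\ge1$, such that for all $k\ge2$,

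$$w_k\le w_{k-1}+t_{k-1},\qquad e_k^2\le\big(\tfrac12-\delta\big)e_{k-1}^2+w_k(F_{k-1}-F_k). \tag{2.2}$$

**Lemma 2.2** *(i) The stepsizes are $\delta$-admissible if $\theta_0=1$ and, for all $k\ge1$,*

$$\theta_k^2\le1+\theta_{k-1},\qquad\theta_k^2\big(t_{k-1}^2L_k^2-t_{k-1}\ell_k\big)\le\tfrac12-\delta.$$

*In particular, AdGD and adaPGM are $\frac14$-admissible.*

*(ii) If the second term in (AdPG) is multiplied by $\varsigma\in(0,1)$, the resulting rule is $\frac{1-\varsigma^2}2$-admissible.*

*Proof* From (1.2) and the subgradient inequality at $x^k$,

$$e_k^2=\theta_k^2\big(1-2t_{k-1}\ell_k+t_{k-1}^2L_k^2\big)d_{k-1}^2,\qquad t_{k-1}(F_{k-1}-F_k)\ge(1-t_{k-1}\ell_k)d_{k-1}^2.$$

Hence, for $b\ge0$ and $w_k=b\theta_kt_k=b\theta_k^2t_{k-1}$,

$$e_k^2\le\theta_k^2\big(t_{k-1}^2L_k^2-(2-b)t_{k-1}\ell_k+1-b\big)d_{k-1}^2+w_k(F_{k-1}-F_k).$$

Take $b=1$ in (i) and $b=\frac32$ in (ii). Since $\ell_k\ge0$ and $d_{k-1}\le e_{k-1}$, the second inequality of (2.2) holds. The bound on $\theta_k^2$ in terms of $\theta_{k-1}$ gives the first one. It also gives $\theta_k\le2$, so $w_k\le3t_k$. Finally, $e_1^2\le(b\theta_1^2+\frac12)d_0^2\le4d_0^2$. ∎

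## 3 Sufficient decrease without descent

In this section the stepsizes are $\delta$-admissible. We begin with the energy of Malitsky and Mishchenko [10,11], taken about a general reference point.

**Lemma 3.1** *Let $1\le i\le k$ and suppose $F(z)\le F_j$ for $i\le j\le k$. Put $D^2=\|x^i-z\|^2+e_i^2$ and*

$$\Phi_j=\|x^{j+1}-z\|^2+e_j^2+2(t_j+w_j)\big(F_j-F(z)\big).$$

*Then*

$$\Phi_k+2\delta\sum_{j=i}^{k-1}e_j^2\le\Phi_i\le5D^2, \tag{3.1}$$

$$\sum_{j=i}^k\Big(e_j^2+t_j\big(F_j-F(z)\big)\Big)\le\frac{4D^2}\delta. \tag{3.2}$$

*Proof* For $i<j\le k$, add (2.1) to twice the second inequality in (2.2), and then use the first inequality in (2.2):

$$\Phi_j+2\delta e_{j-1}^2\le\|x^j-z\|^2+e_{j-1}^2+2w_j\big(F_{j-1}-F(z)\big)\le\Phi_{j-1}.$$

By (2.1) and $t_i(F_i-F(z))\le e_i\|x^i-z\|$,

$$\Phi_i\le\|x^i-z\|^2+2e_i^2+6e_i\|x^i-z\|\le5D^2.$$

This proves (3.1), which implies $\sum_{j=i}^ke_j^2\le5D^2/(2\delta)$. Summing (2.1) now gives $2\sum_{j=i}^kt_j(F_j-F(z))\le D^2+5D^2/(2\delta)\le3D^2/\delta$. This proves (3.2). ∎

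**Corollary 3.1** *All iterates lie in $\mathcal B$, $\|x^k-x^*\|^2+e_k^2\le10R^2$ for $k\ge1$, and*

$$\sum_{k\ge1}\big(e_k^2+t_k(F_k-F_*)\big)\le\frac{4R^2}\delta. \tag{3.3}$$

*If $v^k\to0$, then $\{x^k\}$ converges to a solution of (P).*

*Proof* Apply Lemma 3.1 with $i=1$ and $z=x^*$, noting that $D\le\|x^1-x^*\|+2d_0\le R$. If $v^k\to0$, then $F_k-F_*\le3R\|v^k\|\to0$, so every cluster point $\bar x$ is a solution. Apply (3.1) with $z=\bar x$ and with $i$ running through a subsequence along which $x^i\to\bar x$. Since $e_i\to0$, the whole sequence converges to $\bar x$. ∎

We next take an earlier iterate as the reference point, a device familiar from subgradient methods [13]. Here it shows that an excursion above the level $F_i$, however long, satisfies an inequality of the same form as a single step.

**Lemma 3.2** *Let $1\le i<k$ and suppose $F_j\ge F_i$ for $i<j<k$. Then*

$$e_k^2+\delta\sum_{j=i}^{k-1}e_j^2+\frac12\|x^k-x^i\|^2\le e_i^2+w_k(F_i-F_k). \tag{3.4}$$

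*In particular, if also $F_k\ge F_i$, then $e_k\le e_i$ and $\|x^k-x^i\|\le\sqrt2\,e_i$.*

*Proof* Use Lemma 3.1 on the indices $i,\dots,k-1$ with $z=x^i$. Then $\Phi_i=d_i^2+e_i^2\le2e_i^2$, so

$$\Phi_{k-1}+2\delta\sum_{j=i}^{k-2}e_j^2\le2e_i^2.$$

By (2.2),

$$\begin{aligned}2e_k^2+2\delta e_{k-1}^2&\le e_{k-1}^2+2w_k(F_{k-1}-F_i)+2w_k(F_i-F_k)\\&\le\Phi_{k-1}-\|x^k-x^i\|^2+2w_k(F_i-F_k).\end{aligned}$$

Add the two estimates and divide by two. ∎

Define the *records* $p_0<\dots<p_m$ of an index interval $[i,k]$ as follows. Set $p_0=i$. Let $p_{l+1}$ be the first index $j\in(p_l,k]$ with $F_j\le F_{p_l}$, if there is one.

**Corollary 3.2 (sufficient decrease of the best value)** *Let $1\le i\le k$ and $\tau\ge\max_{i\le j\le k}t_j$. Then*

$$e_k^2+\delta\sum_{j=i}^{k-1}e_j^2\le e_i^2+3\tau\Big(F_i-\min_{i\le j\le k}F_j\Big). \tag{3.5}$$

*Proof* Apply (3.4) to each pair of consecutive records, using $w_j\le3\tau$. If $p_m<k$, apply it also to $(p_m,k)$, where its last term is nonpositive. Add these inequalities. ∎

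Inequality (3.5) contains the largest stepsize, and stepsizes may vary over many scales. To bound the stopping time we therefore treat each excursion as a smaller instance of the statement being proved. The unknown constant then reappears under a square root, which closes the induction.

**Theorem 3.1 (the smallest residual)** *Let $M=50/\delta^2$. Under the hypotheses of Lemma 3.1,*

$$\min_{i\le j\le k}\|v^j\|\cdot\sum_{j=i}^kt_j\le MD. \tag{3.6}$$

*In particular, $\min_{1\le j\le k}\|v^j\|\le MR/\sum_{j=1}^kt_j$ for all $k\ge1$.*

*Proof* We use induction on $k-i$, simultaneously for all $i$ and $z$. If $k=i$, the left side is $e_i\le D$. Let $k>i$, and let $\sigma$ be the minimum in (3.6). We may assume $\sigma>0$. Note that $\sigma t_j\le e_j$ on $[i,k]$. Put $T_p=\sum_{j=p}^kt_j$.

Fix $p\in[i+1,k]$. Let $p_0<\dots<p_m$ be the records of $[p,k]$ and set $p_{m+1}=k+1$. Each block $[p_l,p_{l+1}-1]$ is shorter than $[i,k]$, and $F_j\ge F_{p_l}$ on it. The induction hypothesis applies to this block with reference point $x^{p_l}$, for which the quantity $D$ equals $e_{p_l}$. Summing over the blocks gives

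$$\sigma T_p\le M\sum_{l=0}^me_{p_l}. \tag{3.7}$$

For $l<m$, inequality (3.4) and the bound $w_j\le3e_j/\sigma$ give

$$e_{p_{l+1}}^2\le(1-\delta)e_{p_l}^2+\frac{3e_{p_{l+1}}}\sigma\big(F_{p_l}-F_{p_{l+1}}\big).$$

For nonnegative numbers, $a^2\le b^2+ac$ implies $a\le b+c$. Hence

$$e_{p_{l+1}}\le\Big(1-\frac\delta2\Big)e_{p_l}+\frac3\sigma\big(F_{p_l}-F_{p_{l+1}}\big).$$

Summing over $l$ and using $F_{p_m}\ge F(z)$, we obtain

$$\sum_{l=0}^me_{p_l}\le\frac6\delta\Big(e_p+\frac{F_p-F(z)}\sigma\Big).$$

Insert this in (3.7), multiply by $\sigma t_p$, and use $\sigma t_p\le e_p$:

$$\sigma^2t_pT_p\le\frac{6M}\delta\Big(e_p^2+t_p\big(F_p-F(z)\big)\Big).$$

Now sum over $p=i+1,\dots,k$. Since $\sum_pt_pT_p\ge T_{i+1}^2/2$, inequality (3.2) gives $\sigma^2T_{i+1}^2\le48MD^2/\delta^2$. Therefore

$$\sigma T_i\le e_i+\frac{\sqrt{48M}}\delta D\le\Big(1+\frac{49}{\delta^2}\Big)D\le MD.\qquad∎$$

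**Corollary 3.3** *Suppose $\nabla f$ is $L$-Lipschitz on $\mathcal B$. Then the iterates of AdGD and adaPGM satisfy*

$$\min_{1\le j\le k}\|v^j\|\le\frac{800\max\{2L,1/t_0\}R}k\qquad\text{for all }k\ge1.$$

*Proof* Both rules have $\delta=\frac14$ and $t_k\ge\min\{t_{k-1},1/(2L)\}$. ∎

With the constant stepsize $1/L$, the norm of the gradient mapping is nonincreasing. The next theorem is a substitute that needs no Lipschitz constant. Its proof shows that $F_j$ is approximately convex as a function of the elapsed time $\sum t_j$. See [1] for exact convexity under constant stepsizes.

**Theorem 3.2 (almost monotone residuals)** *Let $Q=14/\sqrt\delta$. For all $1\le i\le k$,*

$$t_k\|v^k\|\le Q\,\|v^i\|\max_{i\le j\le k}t_j. \tag{3.8}$$

*Proof* Let $\tau=\max_{i\le j\le k}t_j$. By Lemma 3.2, replacing $k$ by an index that minimizes $F_j$ on $[i,k]$ does not decrease $e_k$. Keeping $\tau$ unchanged, we may thus assume $F_j\ge F_k$ on $[i,k]$. We may also assume $e_k>0$. For $p\in[i,k]$ put

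$$u_p=e_p^2+3\tau(F_p-F_k),\qquad s_p=\sum_{j=p}^{k-1}t_j,\qquad E_p=\sum_{j=p}^{k-1}e_j^2,\qquad A=\frac{5\tau}\delta.$$

Corollary 3.2 states that

$$e_k^2+\delta E_p\le u_p. \tag{3.9}$$

Sum (2.1) over $j=p,\dots,k-1$, once with $z=x^p$ and once with $z=x^k$:

$$\|x^k-x^p\|^2\le2\sum_{j=p}^{k-1}t_j(F_p-F_j)+E_p, \tag{3.10}$$

$$2\sum_{j=p}^{k-1}t_j(F_j-F_k)\le\|x^k-x^p\|^2+E_p.$$

Adding these cancels the distance and leaves

$$2\sum_{j=p}^{k-1}t_j(F_j-F_k)\le s_p(F_p-F_k)+E_p.$$

Multiply by $3\tau$, add $2\sum_{j=p}^{k-1}t_je_j^2\le2\tau E_p$, and use (3.9). This gives

$$2\sum_{j=p}^{k-1}t_ju_j\le s_pu_p+5\tau E_p\le(s_p+A)u_p. \tag{3.11}$$

Choose $p\in[i,k]$ to minimize $u_p/(s_p+2A)$, and call the minimum $\mu$. It is positive by (3.9). Since $2\sum_{j=p}^{k-1}t_js_j\ge s_p^2$, inequality (3.11) yields

$$\mu(s_p^2+4As_p)\le\mu(s_p+A)(s_p+2A).$$

Hence $s_p\le2A$, and

$$e_k^2\le u_p\le4A\mu\le\frac{4Au_i}{s_i+2A}. \tag{3.12}$$

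It remains to bound $u_i$. Put $H=(s_i+2A)/\tau\ge20$. By (3.10) and (3.9),

$$\|x^k-x^i\|^2\le2s_i(F_i-F_k)+u_i/\delta\le\tfrac23Hu_i.$$

Moreover, $e_i^2\le\tau\|v^i\|\sqrt{u_i}$ and $F_i-F_k\le\|v^i\|\|x^k-x^i\|$. It follows that

$$\sqrt{u_i}\le\tau\|v^i\|\big(1+\sqrt{6H}\big)\le3\tau\|v^i\|\sqrt H.$$

Now (3.12) gives $e_k^2\le36A\tau\|v^i\|^2=180\,\tau^2\|v^i\|^2/\delta$. ∎

## 4 The last iterate of NPG1 and of a variant with a speed limit

We analyze two stepsize rules together.

---

**Algorithm 4.1 (NPG1 and NPG-SL)**

**Step 0.** Select $t_0>0$, $0<c_1<c_0$ and $0<\bar\gamma\le\sqrt2-1$ with $(1+\bar\gamma)c_0<1/\sqrt2$. Select any sequence $\{\gamma_k\}\subset[0,\bar\gamma]$. Compute $x^1$ by (1.1), and set $\theta_0=1$, $k=1$.

**Step 1.** If $t_{k-1}L_k>c_0$, set $t_k=c_1/L_k$ and call $k$ a *reset*. Otherwise set

$$t_k=\min\Big\{(1+\bar\gamma)t_{k-1},\ \sqrt{1+\theta_{k-1}}\,t_{k-1},\ \hat t_k\Big\}, \tag{4.1}$$

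where

$$\hat t_k=(1+\gamma_{k-1})t_{k-1}, \tag{NPG1}$$

or, with the quotient read as $+\infty$ when $v^k=0$,

$$\hat t_k=\max\Big\{(1+\gamma_{k-1})t_{k-1},\ \gamma_{k-1}\frac{\max_{j\le k}\|x^j-x^0\|}{\|v^k\|}\Big\}. \tag{NPG-SL}$$

**Step 2.** Compute $x^{k+1}$ by (1.1), increase $k$ by one and return to Step 1.

---

**Remark 4.1** The first option is the iteration of [4, Algorithm 3.1] with its parameter $\theta\ge1$, but we do not require $\sum\gamma_k<\infty$. The second option allows faster growth whenever the resulting step is short relative to the distance travelled. The use of this distance as a length scale is borrowed from DoG [6].

Both options satisfy $t_kL_k\le(1+\bar\gamma)c_0$. By Lemma 2.2(i), they are $\delta$-admissible with $\delta=\frac12-(1+\bar\gamma)^2c_0^2$.

The gradient of a differentiable convex function is continuous, and $\mathcal B$ is compact. So there is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and

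$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\qquad\text{for }x,y\in\mathcal B.$$

For a locally Lipschitz gradient one can take $\omega(s)=Ls$. Define

$$\Gamma_k=\prod_{j=0}^{k-1}(1+\gamma_j),\qquad\eta_k=\frac1k+\max_{k/4\le j\le k}\gamma_j,\qquad\omega_k(s)=\omega(s)+\frac s{t_0\Gamma_{\lceil k/2\rceil}}.$$

By concavity, $\omega_k(\lambda s)\le\lambda\omega_k(s)$ for $\lambda\ge1$. The first lemma bounds the step length, and the second converts this into a bound on the residual.

**Lemma 4.1** *For $k\ge1$ and $k/2\le l\le k$, we have $e_l\le56Q\eta_kR/\delta$.*

*Proof* Let $m=\lceil1/(4\eta_k)\rceil$ and $I=[l-m+1,l]$. Since $m-1<1/(4\eta_k)\le k/4$, all indices in $I$ exceed $k/4$. Thus $\gamma_j\le\eta_k$ on $I$, and $(1+\eta_k)^{m-1}<2$.

Call $p$ *fast* if $t_p>(1+\gamma_{p-1})t_{p-1}$. This can happen only in NPG-SL, and then

$$e_p\le\gamma_{p-1}\max_{j\le p}\|x^j-x^0\|\le4\gamma_{p-1}R.$$

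Suppose $[l-m+2,l]$ contains a fast index, and let $p$ be the last one. Then $t_j\le2t_p$ on $[p,l]$, and Theorem 3.2 gives $e_l\le2Qe_p\le8Q\eta_kR$.

Otherwise $t_j\le2t_i$ for all $i\le j$ in $I$. Theorem 3.2 gives $e_l\le2Qe_j$ for every $j\in I$. By (3.5), for $i\in I$,

$$\frac{\delta(l-i+1)}{4Q^2}e_l^2\le\delta\sum_{j=i}^le_j^2\le e_i^2+6t_i(F_i-F_*).$$

Sum over $i\in I$ and use (3.3) to get $\delta m^2e_l^2/(8Q^2)\le24R^2/\delta$. Hence $e_l\le14QR/(\delta m)\le56Q\eta_kR/\delta$. ∎

**Lemma 4.2** *Let $C_1=\max\{Q(1+1/c_0),1/c_1\}$. For every $j\ge1$,*

$$\|v^j\|\le C_1\omega(e_j)+\frac{e_j}{t_0\Gamma_j}.$$

*Proof* If there is no reset up to $j$, then $t_j\ge t_0\Gamma_j$ and the claim follows. Otherwise let $p\le j$ be the last reset, and put $d=d_{p-1}>0$. The stepsizes are nondecreasing on $[p,j]$, and $L_pd\le\omega(d)$.

Suppose $d\le e_j$. The reset condition gives $1/t_{p-1}<L_p/c_0$. By Theorem 3.2 and (1.2),

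$$\|v^j\|\le Q\|v^p\|\le Q(1+1/c_0)L_pd\le C_1\omega(e_j).$$

Suppose instead $d>e_j$. Since $t_j\ge t_p=c_1/L_p$, concavity gives

$$\|v^j\|=\frac{e_j}{t_j}\le\frac{e_j\,\omega(d)}{c_1d}\le\frac{\omega(e_j)}{c_1}.\qquad∎$$

We can now prove the main result.

**Theorem 4.1 (the convergence of NPG1 and NPG-SL)** *Under Assumption 1, the iterates of Algorithm 4.1 converge to a solution of (P). There is a constant $C$, depending only on $c_0,c_1,\bar\gamma$, such that for every $k\ge1$:*

*(i) $\min_{1\le j\le k}\|v^j\|\le C\,\omega_k(R/k)$;*

*(ii) $\|v^k\|\le C\,\omega_k(\eta_kR)$;*

*(iii) $F(x^k)-F_*\le CR\big(\omega_k(R/k)+\eta_k\,\omega_k(\eta_kR)\big)$.*

*In particular, suppose $\nabla f$ is $L$-Lipschitz on $\mathcal B$, and let $\Lambda_k=L+1/(t_0\Gamma_{\lceil k/2\rceil})$. Then*

$$F(x^k)-F_*\le C\Lambda_kR^2\Big(\frac1k+\eta_k^2\Big),\qquad\|v^k\|\le C\Lambda_kR\,\eta_k. \tag{4.2}$$

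*Proof* By (3.3), $e_k\to0$. Lemma 4.2 gives $v^k\to0$, and Corollary 3.1 gives convergence of the iterates.

Let $W=\{\lceil k/2\rceil,\dots,k\}$. By Lemma 4.2,

$$\|v^j\|\le C_1\omega_k(e_j)\qquad\text{for }j\in W. \tag{4.3}$$

(i) Let $\sigma=\min_{j\in W}\|v^j\|$, and assume $\sigma>0$. Theorem 3.1 with $z=x^*$ and Corollary 3.1 give $\sigma\sum_{j\in W}t_j\le4MR$. So some $j\in W$ satisfies $\sigma t_j\le8MR/k$. For this $j$, concavity and (4.3) give

$$\|v^j\|\le C_1\frac{\|v^j\|}\sigma\,\omega_k(\sigma t_j).$$

Hence $\sigma\le8MC_1\omega_k(R/k)$.

(ii) Combine (4.3) for $j=k$ with Lemma 4.1.

(iii) Let $i$ minimize $F_j$ over $W$. Since $F_j-F_*\le3R\|v^j\|$ for every $j\in W$, we have $F_i-F_*\le3R\sigma$. By convexity and Lemma 3.2,

$$F_k-F_i\le\|v^k\|\,\|x^k-x^i\|\le\sqrt2\,e_i\|v^k\|.$$

Bound $\sigma$ as in (i), $\|v^k\|$ by (ii), and $e_i$ by Lemma 4.1. ∎

**Corollary 4.1** *Take $\gamma_k=\bar\gamma/\sqrt{k+1}$. If $\nabla f$ is $L$-Lipschitz on $\mathcal B$, then, after enlarging $C$,*

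$$F(x^k)-F_*\le C\Big(L+\frac{\exp(-\bar\gamma\sqrt k/3)}{t_0}\Big)\frac{R^2}k\qquad\text{for all }k\ge1.$$

*If $\nabla f$ is only $\nu$-Hölder on $\mathcal B$, with $0<\nu\le1$, then $F(x^k)-F_*=O(k^{-\nu})$.*

*Proof* Here $\eta_k\le2/\sqrt k$ and $\log\Gamma_m\ge\bar\gamma\sqrt m/2$. Apply Theorem 4.1(iii), noting that $(1+\nu)/2\ge\nu$. ∎

**Remark 4.2** Consider NPG-SL with the sequence of Corollary 4.1 and a nonoptimal $x^0$. Whenever $\hat t_k$ is the smallest term in (4.1), we have $e_k\ge\bar\gamma d_0/\sqrt k$. By (3.3), the sum of $1/k$ over these iterations is finite, so they have density zero. At all other iterations, NPG-SL uses the stepsize formula of NPG1 with constant $\gamma_k=\bar\gamma$. That method has no last-iterate rate (Corollary 5.2), so these rare interventions are what produce the rate $O(1/k)$.

## 5 Lower bounds for the last iterate

All examples in this section have $n=1$, $g=0$ and $x^0=0$. A *stepsize rule* receives $t_0$ and chooses each $t_k>0$ deterministically from the values and gradients observed at $x^0,\dots,x^k$.

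We first use an overshoot example of the kind employed by Kornowski and Shamir [7] for predetermined stepsizes. Run the rule on $f(x)=-x$, so that $x^k=S_k:=\sum_{j<k}t_j$. The function

$$f_{k,L}(x)=-x+\frac L2\big([x-S_k]^+\big)^2$$

returns the same data at $x^0,\dots,x^k$, and therefore produces the same $t_k$. Its derivative is $L$-Lipschitz, and

$$x^*=S_k+\frac1L,\qquad f_{k,L}'(x^{k+1})=Lt_k-1,\qquad F_{k+1}-F_*=\frac{(Lt_k-1)^2}{2L}. \tag{5.1}$$

**Proposition 5.1** *Let $\{\gamma_k\}$ be nonincreasing, $k\ge1$ and $L=2/t_0$. On $f_{k,L}$, Algorithm 4.1 satisfies*

$$\|v^{k+1}\|\ge\frac{LR}{10}\max\Big\{\frac1k,\gamma_k\Big\},\qquad F(x^{k+1})-F_*\ge\frac{LR^2}{200}\gamma_k^2.$$

*Consequently, uniformly over problems with an $L$-Lipschitz gradient, the objective error is $O((L+1/t_0)R^2/k)$ if and only if $\gamma_k=O(k^{-1/2})$. The residual is $O((L+1/t_0)R/k)$ if and only if $\gamma_k=O(1/k)$.*

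*Proof* On the linear function there are no resets, so $t_{j+1}\ge(1+\gamma_k)t_j$ for $j<k$. Hence $S_k\le t_k\min\{k,1/\gamma_k\}$. Also $Lt_k-1\ge Lt_k/2$ and $R=S_k+\frac72t_0\le5S_k$. The lower bounds follow from (5.1). Sufficiency of the two growth conditions follows from (4.2). ∎

**Remark 5.1** In this example, iteration $k+1$ is a reset. Replacing $f(x)$ by $\lambda^2f(x/\lambda)$ rescales $R$ and changes neither $L$ nor the stepsizes. So the index $k^*$ of [4] is unbounded for fixed $L$, $R$, $t_0$ and $\{\gamma_k\}$.

To compare arbitrary rules, we measure how quickly they recover from an initial stepsize that is too small. For $\kappa\ge1$ put $L=1/(\kappa t_0)$. The *recovery time* $N(\kappa)$ is the least $k$ such that

$$F(x^k)-F_*\le\tfrac1{10}L\|x^0-x^*\|^2$$

for all convex $f$ having an $L$-Lipschitz gradient and a minimizer $x^*$. A line search that doubles the stepsize and may discard trial points recovers in $O(\log\kappa)$ steps.

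**Theorem 5.1** *Suppose that, for every convex $f:\mathbb R\to\mathbb R$ with a $(1/t_0)$-Lipschitz derivative and a minimizer $x^*$, a stepsize rule guarantees*

$$|f'(x^k)|\le\frac{a_k}{t_0}|x^0-x^*|\qquad\text{for all }k\ge1. \tag{5.2}$$

*This holds in particular if the rule guarantees $F(x^k)-F_*\le\frac{a_k^2}{2t_0}|x^0-x^*|^2$. Then $N(\kappa)>k$ whenever*

$$(k+1)\prod_{j=1}^k(1+a_j)\le\kappa.$$

*Proof* The objective guarantee implies (5.2), because $f'(x)^2\le2(f(x)-F_*)/t_0$.

Put $P_k=S_k+t_0$. Apply (5.2) at iteration $k+1$ to $f_{k,1/t_0}$. By (5.1), $t_k\le t_0+a_{k+1}P_k$, so $P_{k+1}\le(1+a_{k+1})P_k+t_0$. Induction from $P_0=t_0$ gives

$$P_k\le(k+1)t_0\prod_{j=1}^k(1+a_j).$$

Under the stated condition, $S_k\le1/L$ for $L=1/(\kappa t_0)$. For $f_{k,L}$ we then have $|x^0-x^*|\le2/L$. Each of $x^0,\dots,x^k$ has error at least $1/(2L)\ge L|x^0-x^*|^2/8$, so $N(\kappa)>k$. ∎

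**Corollary 5.1 (the optimal trade-off)** *Let $0<p\le1$. Consider the stepsize rules that guarantee*

$$F(x^k)-F_*=O\big(k^{-p}\|x^0-x^*\|^2/t_0\big)$$

*at every iterate, uniformly over convex functions with a $(1/t_0)$-Lipschitz gradient. Each such rule has*

$$N(\kappa)=\Omega\big((\log\kappa)^{2/(2-p)}\big)\qquad\text{as }\kappa\to\infty.$$

*Algorithm 4.1 with $\gamma_k=\bar\gamma(k+1)^{-p/2}$ is such a rule and attains this order.*

*Proof* Theorem 5.1 applies with $a_k=O(k^{-p/2})$, and then $(k+1)\prod_{j\le k}(1+a_j)\le\exp(O(k^{1-p/2}))$. This gives the lower bound.

For Algorithm 4.1, $g=0$ and $Lt_0\le1$ imply $R\le4\|x^0-x^*\|$. Since $\eta_k^2=O(k^{-p})$, inequality (4.2) gives the required rate. Moreover, $\log\Gamma_k=\Theta(k^{1-p/2})$. Thus $\Lambda_k\le2L$ once $k$ exceeds a constant multiple of $(\log\kappa)^{2/(2-p)}$, and (4.2) then bounds $N(\kappa)$. ∎

So far the hard function has depended on $k$. Under geometric growth, a single function defeats any prescribed rate.

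**Theorem 5.2** *Suppose a stepsize rule uses gradients only and has the following properties on univariate convex functions with a Lipschitz derivative, for some $J\ge1$ and $1<\rho\le\rho'$.*

*(H1) If $f$ has a minimizer, the iterates reach or converge to one.*

*(H2) $t_k\ge\rho t_{k-1}$ whenever $f'(x^k)=\dots=f'(x^{k-J})\ne0$.*

*(H3) $t_k\le\rho't_{k-1}$ for all $k\ge1$.*

*Then, for every $t_0>0$ and every positive sequence $\varepsilon_k\to0$, there is a convex $f:\mathbb R\to\mathbb R$ with a 1-Lipschitz derivative and a minimizer such that*

$$\limsup_{k\to\infty}\frac{f(x^k)-\min f}{\varepsilon_k}=+\infty.$$

*Proof* Call $(h,k)$ a *stage* if $h$ is nondecreasing and 1-Lipschitz, its zero set is an interval $[\alpha,\beta]$ with $\alpha<\beta$, and the iterates $x^0,\dots,x^k$ generated for $f'=h$ lie outside this interval.

*Claim.* For every stage $(h,k)$ there are $H>0$ and stages $(\tilde h,\tilde k)$, with $\tilde k$ arbitrarily large, such that:

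- $\tilde h=h$ at $x^0,\dots,x^k$;
- the zeros of $\tilde h$ lie in $[\alpha,\beta]$;
- $|\tilde h|\ge H$ at iterate $\tilde k$ of the new run.

By (H1), the run on $h$ either enters $[\alpha,\beta]$ or converges to an endpoint from outside. The two sides are treated alike, so assume it enters the left half or converges to $\alpha$. In either case only finitely many iterates lie to the right of $\beta$. Put

$$\lambda=\beta-\alpha,\qquad\lambda'=\frac\lambda{4(1+\rho')},\qquad c=\min\Big\{\frac\lambda4,\frac{(\rho-1)\lambda'}2\Big\}.$$

Fix $H\in(0,c/3]$ no larger than the value of $h$ at any of those iterates.

We choose $i>k$ and $\sigma\in(0,c/3]$ so that $\alpha-\lambda'\le x^i\le\alpha+\lambda/2$, $h(x^i)\ge-\sigma$, and $h(x^j)\le-\sigma$ for all $j<i$ with $x^j<\alpha$. If the run enters the interval, let $i$ be the entry time and take any sufficiently small $\sigma$. Otherwise take a late iterate $x^i<\alpha$ that is closer to $\alpha$ than all earlier iterates, and let $\sigma=-h(x^i)$.

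From iteration $i$ on, give the rule the gradient $-\sigma$, and let $x^j$ and $d_j$ now refer to this run. We can make $d_i$ arbitrarily small. In the first case, $d_i\le\rho't_{i-1}\sigma$ by (H3). In the second case, $d_i$ is a late step of the original convergent run.

By (H2), there is a first $m$ with $x^m-x^i\ge\lambda'$. By (H3), $x^{j+1}-x^i\le(1+\rho')(x^j-x^i)$ for $j>i$. Hence $m-i\to\infty$ as $d_i\to0$, and $x^m-x^i\le\lambda/4$ for small $d_i$. Thus $x^m\in[\alpha,\beta-\lambda/4]$. Conditions (H2) and (H3) also give

$$\lambda'\le\sum_{j=i}^{m-1}d_j\le J(\rho')^Jd_i+\frac{d_m}{\rho-1},$$

so $d_m\ge c$ for small $d_i$.

Define $\tilde h=\min\{h,-\sigma\}$ on $(-\infty,x^m]$ and $\tilde h=\max\{h,H\}$ on $[x^m+c,\infty)$. On the three thirds of $[x^m,x^m+c]$, let $\tilde h$ rise linearly from $-\sigma$ to $0$, stay at $0$, and rise linearly to $H$. This function is nondecreasing and 1-Lipschitz. It agrees with $h$ at $x^0,\dots,x^{i-1}$, equals $-\sigma$ at $x^i,\dots,x^m$, and is at least $H$ at $x^{m+1}$. This proves the claim with $\tilde k=m+1$.

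Start from $h_0(x)=[x-2]^+-[1-x]^+$ and $k_0=0$. In the claim, $H$ is fixed before $\tilde k$ is chosen. We can therefore construct stages $(h_s,k_s)$ with $k_s$ increasing and $h_s(x^{k_s})^2\ge s\,\varepsilon_{k_s}$.

The zero sets are nested, so they share a point $x^*$. By the Arzelà–Ascoli theorem, a subsequence of $\{h_s\}$ converges locally uniformly to a nondecreasing 1-Lipschitz function $h$ with $h(x^*)=0$. This limit agrees with each $h_s$ at $x^0,\dots,x^{k_s}$. For $f'=h$ we conclude that

$$f(x^{k_s})-\min f\ge\tfrac12h(x^{k_s})^2\ge\tfrac s2\,\varepsilon_{k_s}.\qquad∎$$

**Corollary 5.2** *The conclusion of Theorem 5.2 holds for AdGD, adaPGM, AdPG, AdaPG$^{q,r}$ with $\frac12\le r<q\le\frac{3+\sqrt5}2$, and NPG1 with constant $\gamma_k=\bar\gamma$.*

*Proof* For AdGD and adaPGM the stepsizes are bounded below, so (H1) follows from Corollary 3.1. For NPG1 it follows from Theorem 4.1. For AdPG and AdaPG$^{q,r}$, convergence of the iterates to a solution under convexity and a locally Lipschitz gradient is proved in [11] and [8].

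The first four rules satisfy $\theta_k\le\sqrt{a+\theta_{k-1}}$, with equality when $L_k=0$. Here $a\in\{1,\frac23,\frac1q\}$, so $0.38\le a\le2$. Thus (H3) holds with $\rho'=2$, and three consecutive equalities give (H2) with $J=3$ and $\rho=1.1$. For NPG1 take $J=2$ and $\rho=\rho'=1+\bar\gamma$. ∎

## 6 Conclusions

For admissible stepsizes, giving up descent does not change the order of the stopping-time bound. Its cost appears at the last iterate, where growth by a factor $1+\gamma_k$ contributes a term of order $\gamma_k^2$ to the objective error and $\gamma_k$ to the residual. For nonincreasing $\gamma_k$, the exact condition for a last-iterate rate $O(1/k)$ in NPG1 is $\gamma_k=O(k^{-1/2})$, which is much weaker than summability. At this threshold, no deterministic rule with the same rate recovers from a poor initial stepsize at a faster order. Our constants are not optimized, and we make no claim about numerical performance.

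Two questions remain open:

(i) whether Theorem 3.1 holds for AdPG without the damping factor of Lemma 2.2(ii);

(ii) whether the excursion argument can remove summability from the nonconvex results of [4].
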